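\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Greedy}{\texttt{Greedy}}
\newcommand{\AltGreedy}{\texttt{AltGreedy}}
\newcommand{\OPT}{\texttt{OPT}}

\title{A Short Analysis of Distributed Greedy\\ for Submodular plus Diversity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to select items that are both useful and dissimilar is to maximize a non-negative monotone submodular function plus the sum of the pairwise distances. Ghadiri and Schmidt proved that a two-round distributed greedy algorithm achieves $1/31$ of the optimum in expectation when $k\geq 10$ items are selected. We give a shorter, self-contained proof for the same algorithm. Its main step is an exchange lemma that handles both rounds, so no earlier approximation theorem is needed. The proof works for every $k$ and gives the factor $1/20$. Together with the centralized guarantee used in the original proof, it gives $1/10$.
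\end{abstract}

\section{Introduction}

In feature selection, search, and recommendation, one wants a few items that are informative and do not repeat one another. A standard objective for this purpose adds a monotone submodular function, which measures quality, to the sum of the pairwise distances, which measures diversity. For inputs that are too large for one machine, \citet{GS19} proposed a two-round algorithm. The items are split at random, each machine picks $k$ of its items greedily, and a second greedy pass picks $k$ of the survivors. Their main theorem states that, for $k\geq 10$, the result is a $1/31$-approximation in expectation.

Their proof first bounds the marginal gain of a rejected item through a long rearrangement of weighted sums of distances. Five lemmas then bound the diversity and the submodular value of an optimal solution separately. Finally, the second round is handled by the theorem of \citet{BJLY17}. In this paper, we derive the result, with a better constant, from one inequality and two lemmas. Each has a proof of a few lines that starts from the definitions.

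\subsection*{Our Contributions}
\begin{itemize}
\item We bound the marginal gain of a rejected item by applying the triangle inequality once to each pair of selected items. This replaces the weight-shifting argument of \citet[Claim~1]{GS19} and needs no assumption on $k$.
\item We prove an exchange lemma that replaces the missed items of a solution by selected items \emph{outside} that solution. The replacement is one-to-one and keeps every item that was not missed. As a result, one feasible set and one error term account for both parts of the objective.
\item We observe that the one-machine case of the exchange lemma analyzes the second round. This removes the dependence on \citet{BJLY17}.
\end{itemize}

Section~2 discusses earlier work and the ideas that we take from it. Section~3 defines the problem and the algorithm. Section~4 states the three ingredients and deduces the main theorem. The ingredients are proved in Appendix~A.

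\section{Related Work}

We discuss the centralized problem first, and then the core-set approach to distributed computation.

\subsection*{Diversity Maximization and Submodular Maximization}

Under a cardinality constraint, the greedy algorithm is a $(1-1/e)$-approximation for a monotone submodular function \citep{NWF78}. For the sum of pairwise distances in a metric space, known as sum-sum diversity, it is a $1/2$-approximation \citep{BG09}. \citet{BJLY17} obtained the factor $1/2$ for the sum of the two objectives with a greedy rule that halves the submodular term. \citet{ZM26} recently gave faster and differentially private variants of that centralized algorithm.

\subsection*{Composable Core-sets}

A composable core-set summarizes each part of a dataset so that the union of the summaries contains a good solution. \citet{IMMM14} constructed such summaries for diversity objectives, and \citet{AFZ15} improved the constants. Random partitions were analyzed by \citet{MZ15} and \citet{BENW15} for submodular objectives, and by \citet{ZGMZ17} and \citet{EMZ19} for sum-sum diversity. The closest work is that of \citet{GS19}, and theirs is the only earlier proof of their theorem that we know of.

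We reuse three ideas from this literature. Summing the greedy inequalities of a rejected item, as in \eqref{eq:sum} below, is also the first step of \citet{GS19}. Moving missed items into the core-sets along a matching found by averaging appears in their proof too, where it is credited to \citet{AFZ15}. In that proof, two optimal items can have the same image, which costs a factor of $4$. Our exchange lemma avoids such collisions. Finally, Lemma~\ref{lem:random} is essentially an inequality of \citet[Section~2]{MZ15}. We prove it with one telescoping sum and the device, used by \citet{BENW15}, of inserting an optimal item into the input of a fixed machine.

\section{Problem Formulation}

Let $U$ be a finite set with a metric $d$, let $g:2^U\to\mathbb{R}$ be non-negative, monotone, and submodular, and let $1\leq k\leq |U|$. The problem is to maximize
\[
f(S)=g(S)+D(S),\qquad\text{where}\quad D(S)=\sum_{\{u,v\}\subseteq S}d(u,v),
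\]
over all $S\subseteq U$ with $|S|=k$. For $x\in U$ and $S\subseteq U$, write
\[
\Delta(x,S)=g(S\cup\{x\})-g(S),\qquad d(x,S)=\sum_{y\in S}d(x,y).
\]
Submodularity and monotonicity give $\Delta(x,R)\geq\Delta(x,S)\geq 0$ whenever $R\subseteq S$. This includes the case $x\in S$, in which $\Delta(x,S)=0$.

The following are the three algorithms of \citet{GS19}. A machine that receives fewer than $k$ items returns all of them.

\begin{algo}[$\Greedy(T)$]
Start with $S=\varnothing$. While $|S|<\min\{k,|T|\}$, add to $S$ an item $u\in T\setminus S$ that maximizes $\Delta(u,S)+d(u,S)$, breaking ties by a fixed order on $U$. Return $S$.
\end{algo}

\begin{algo}[$\AltGreedy(T)$]
Run $\Greedy(T)$ with $g/2$ in place of $g$. Ties may be broken arbitrarily.
\end{algo}

\begin{algo}[Distributed Greedy]\label{alg:dist}
Assign each item of $U$ independently and uniformly to one of the parts $T^1,\dots,T^m$. Compute $S^i=\Greedy(T^i)$ for each $i$, and let $W=\bigcup_{i=1}^m S^i$. Return $A=\AltGreedy(W)$.
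\end{algo}

We have $|W|\geq k$, because either some $S^i$ has $k$ items or $W=U$. Hence $|A|=k$. The fixed order is used only through the consistency property
\begin{equation}\label{eq:consistent}
x\notin\Greedy(T\cup\{x\})\quad\Longrightarrow\quad\Greedy(T\cup\{x\})=\Greedy(T),
\end{equation}
which holds because an item that is never chosen affects none of the choices.

\section{Theoretical Results}

For $T\subseteq U$ with $|T|\geq k$, let $\OPT(T)$ be a $k$-subset of $T$ that maximizes $f$, and let $O=\OPT(U)$. For $x\in T^i$, write $T(x)=T^i$ and $S(x)=S^i$. The analysis starts with a bound for the items that $\Greedy$ rejects.

\begin{theorem}\label{thm:reject}
Let $S=\Greedy(T)$, with any tie-breaking, and let $t\in T\setminus S$. Then
\[
(k-1)\,d(t,S)+2k\,\Delta(t,S)\leq 3f(S).
\]
\end{theorem}

The main result is the following. It contains Theorem~2 of \citet{GS19}, which has $1/31$ in place of $1/20$ and assumes $k\geq 10$.

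\begin{theorem}\label{thm:main}
For every $k\geq 1$ and $m\geq 1$, the output $A$ of Algorithm~\ref{alg:dist} satisfies $\E[f(A)]\geq \frac{1}{20}f(O)$.
\end{theorem}

Two lemmas lead to it. The first is the exchange lemma, which is deterministic and follows from Theorem~\ref{thm:reject}. The second is the only place where the randomness of the partition is used.

\begin{lemma}\label{lem:exchange}
Fix any partition of $U$ and any tie-breaking. For every $k$-set $X\subseteq U$, there is a $k$-set $Y$ with $X\cap W\subseteq Y\subseteq W$ and
\[
D(X)+2\sum_{t\in X\setminus W}\Delta(t,S(t))\leq D(Y)+3\max_i f(S^i).
\]
\end{lemma}

\begin{lemma}\label{lem:random}
For the random partition of Algorithm~\ref{alg:dist},
\[
g(O)\leq\E\Big[g(S^1)+g(O\cap W)+\sum_{t\in O\setminus W}\Delta(t,S(t))\Big].
\]
\end{lemma}

We now apply Lemma~\ref{lem:exchange} once for each round of the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
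Let $F=f(\OPT(W))$. Since $f$ is monotone, $g(S^i)\leq f(S^i)\leq F$ for all $i$.

\emph{First round.} Apply Lemma~\ref{lem:exchange} with $X=O$. Since $\Delta\geq 0$ and $g(O\cap W)\leq g(Y)$, every partition satisfies
\[
D(O)+g(O\cap W)+\sum_{t\in O\setminus W}\Delta(t,S(t))\leq f(Y)+3F\leq 4F.
\]
Add the inequality $g(S^1)\leq F$ and take expectations. By Lemma~\ref{lem:random},
\begin{equation}\label{eq:coreset}
f(O)\leq 5\,\E[F].
\end{equation}

\emph{Second round.} Apply Lemma~\ref{lem:exchange} to the instance with ground set $W$, submodular function $g/2$, and a single machine, taking $X=\OPT(W)$. That machine returns the $k$-set $A$, so necessarily $Y=A$. The factor $2$ in the lemma cancels the halving of $g$, and $g/2+D\leq f$. Therefore
\[
D(X)+\sum_{t\in X\setminus A}\Delta(t,A)\leq D(A)+3f(A).
\]
Monotonicity and submodularity give $g(X)\leq g(A\cup X)\leq g(A)+\sum_{t\in X\setminus A}\Delta(t,A)$. Adding the two bounds yields $F=f(X)\leq 4f(A)$. With \eqref{eq:coreset}, we obtain $f(O)\leq 20\,\E[f(A)]$.
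\end{proof}

Inequality \eqref{eq:coreset} says that $\Greedy$ is a $1/5$-approximate randomized composable core-set for $f$, where the original analysis gives $1/15.5$. It can also be combined with the result of \citet[Theorem~1 of the arXiv version]{BJLY17} that $f(\OPT(W))\leq 2f(\AltGreedy(W))$ when $g(\varnothing)=0$. That bound extends to $g(\varnothing)>0$, since subtracting the constant $g(\varnothing)$ changes no greedy choice. Hence $\E[f(A)]\geq\frac{1}{10}f(O)$. This sharpening is the only place where we rely on an external theorem.

\section{Conclusion}

The guarantee for Distributed Greedy follows from a bound on rejected items, an exchange lemma applied to each round, and a telescoping sum over an optimal solution. The argument covers all $k$ and improves the approximation factor without changing the algorithm. We do not claim that the constants are tight, and it would be interesting to determine the exact worst-case ratio.

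\begin{thebibliography}{99}\small

\bibitem[Abbasi Zadeh et al.(2017)]{ZGMZ17}
S.~Abbasi Zadeh, M.~Ghadiri, V.~Mirrokni, and M.~Zadimoghaddam.
Scalable feature selection via distributed diversity maximization.
In \emph{AAAI}, 2017.

\bibitem[Aghamolaei et al.(2015)]{AFZ15}
S.~Aghamolaei, M.~Farhadi, and H.~Zarrabi-Zadeh.
Diversity maximization via composable coresets.
In \emph{CCCG}, 2015.

\bibitem[Barbosa et al.(2015)]{BENW15}
R.~da Ponte Barbosa, A.~Ene, H.~L. Nguyen, and J.~Ward.
The power of randomization: Distributed submodular maximization on massive datasets.
In \emph{ICML}, 2015. arXiv:1502.02606.

\bibitem[Birnbaum and Goldman(2009)]{BG09}
B.~Birnbaum and K.~J. Goldman.
An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs.
\emph{Algorithmica}, 55, 2009.

\bibitem[Borodin et al.(2017)]{BJLY17}
A.~Borodin, A.~Jain, H.~C. Lee, and Y.~Ye.
Max-sum diversification, monotone submodular functions, and dynamic updates.
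\emph{ACM Transactions on Algorithms}, 13(3), 2017. arXiv:1203.6397.

\bibitem[Epasto et al.(2019)]{EMZ19}
A.~Epasto, V.~Mirrokni, and M.~Zadimoghaddam.
Scalable diversity maximization via small-size composable core-sets.
In \emph{SPAA}, 2019.

\bibitem[Ghadiri and Schmidt(2019)]{GS19}
M.~Ghadiri and M.~Schmidt.
Distributed maximization of submodular plus diversity functions for multi-label feature selection on huge datasets.
In \emph{AISTATS}, 2019. arXiv:1903.08351.

\bibitem[Indyk et al.(2014)]{IMMM14}
P.~Indyk, S.~Mahabadi, M.~Mahdian, and V.~Mirrokni.
Composable core-sets for diversity and coverage maximization.
In \emph{PODS}, 2014.

\bibitem[Mirrokni and Zadimoghaddam(2015)]{MZ15}
V.~Mirrokni and M.~Zadimoghaddam.
Randomized composable core-sets for distributed submodular maximization.
In \emph{STOC}, 2015. arXiv:1506.06715.

\bibitem[Nemhauser et al.(1978)]{NWF78}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
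An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14, 1978.

\bibitem[Zadicario and Milo(2026)]{ZM26}
R.~Zadicario and T.~Milo.
Fast and private max-sum diversification.
arXiv:2607.17196, 2026.

\end{thebibliography}

\appendix
\section*{Appendix A}

\begin{proof}[Proof of Theorem~\ref{thm:reject}]
Since an item was rejected, $|S|=k$. Let $x_1,\dots,x_k$ be the items of $S$ in the order of selection, and let $S_j=\{x_1,\dots,x_j\}$. At step $j$, the algorithm chose $x_j$ while $t$ was available, so
\[
\Delta(t,S)+d(t,S_{j-1})\leq\Delta(t,S_{j-1})+d(t,S_{j-1})\leq f(S_j)-f(S_{j-1}).
\]
Summing over $j$ and using $f(\varnothing)\geq 0$ gives
\begin{equation}\label{eq:sum}
k\,\Delta(t,S)+\sum_{1\leq i<j\leq k}d(t,x_i)\leq f(S).
\end{equation}
By the triangle inequality $d(t,x_j)\leq d(t,x_i)+d(x_i,x_j)$,
\[
(k-1)\,d(t,S)=\sum_{1\leq i<j\leq k}\big(d(t,x_i)+d(t,x_j)\big)\leq 2\sum_{1\leq i<j\leq k}d(t,x_i)+D(S).
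\]
Add $2k\,\Delta(t,S)$ to both sides. By \eqref{eq:sum}, the right side is then at most $2f(S)+D(S)\leq 3f(S)$.
\end{proof}

The next proof rests on a count. If $q$ items of $X$ are missed in total, then each of them has at least $q$ possible replacements on its own machine. Each of the $q$ random replacements therefore costs at most a $1/q$ fraction of the bound in Theorem~\ref{thm:reject}.

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $Q=X\setminus W$ and $q=|Q|$. If $q=0$, take $Y=X$. Otherwise, consider a part $T^i$ that meets $Q$. It has a rejected item, so $|S^i|=k$. Also $|S^i\cap X|\leq|W\cap X|=k-q$, and hence
\[
|S^i\setminus X|\geq q.
\]
For each such part, choose a uniformly random injection from $Q\cap T^i$ into $S^i\setminus X$. The sets $S^i\setminus X$ are disjoint from one another and from $X$. So these injections, together with the identity on $X\cap W$, form an injection $\pi:X\to W$. Its image $Y$ is a $k$-set with $X\cap W\subseteq Y\subseteq W$.

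Summing $d(u,v)\leq d(u,\pi(u))+d(\pi(u),\pi(v))+d(\pi(v),v)$ over the pairs in $X$ gives
\[
D(X)\leq D(Y)+(k-1)\sum_{t\in Q}d(t,\pi(t)).
\]
For $t\in Q$, the item $\pi(t)$ is uniform on $S(t)\setminus X$, so $\E_\pi[d(t,\pi(t))]\leq d(t,S(t))/q$. Using this, $q\leq k$, and then Theorem~\ref{thm:reject}, we get
\begin{align*}
D(X)+2\sum_{t\in Q}\Delta(t,S(t))
&\leq\E_\pi[D(Y)]+\frac1q\sum_{t\in Q}\Big((k-1)\,d(t,S(t))+2k\,\Delta(t,S(t))\Big)\\
&\leq\E_\pi[D(Y)]+3\max_i f(S^i).
\end{align*}
Any outcome with $D(Y)\geq\E_\pi[D(Y)]$ gives the required set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Fix an order on $O$, and let $O_x$ be the set of items of $O$ that precede $x$. For $x\in O$ and any $T\subseteq U$ containing $x$, define
\[
h_x(T)=\begin{cases}
\Delta(x,O_x)&\text{if }x\in\Greedy(T),\\
\Delta(x,\Greedy(T))&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:consistent}, the value $h_x(T^1\cup\{x\})$ is either $\Delta(x,O_x)$ or $\Delta(x,S^1)$. Both are at least $\Delta(x,S^1\cup O_x)$. Therefore
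\[
g(O)\leq g(S^1\cup O)=g(S^1)+\sum_{x\in O}\Delta(x,S^1\cup O_x)\leq g(S^1)+\sum_{x\in O}h_x(T^1\cup\{x\}).
\]
The sets $T^1\cup\{x\}$ and $T(x)$ have the same distribution: each contains $x$, and contains every other item independently with probability $1/m$. We may thus take expectations and replace $T^1\cup\{x\}$ by $T(x)$ in each term. Since $x\in\Greedy(T(x))$ exactly when $x\in W$, this gives
\[
g(O)\leq\E\Big[g(S^1)+\sum_{x\in O\cap W}\Delta(x,O_x)+\sum_{x\in O\setminus W}\Delta(x,S(x))\Big].
\]
The first sum is at most $\sum_{x\in O\cap W}\Delta(x,O_x\cap W)=g(O\cap W)-g(\varnothing)\leq g(O\cap W)$.
\end{proof}

\end{document}
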